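# Optimal Depth of Neural Ordinary Differential Equations below $C^2$ Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stacks of autonomous neural ordinary differential equations (NODEs) approximate $C^2$-diffeomorphisms uniformly on compact sets. The known proof factors the target into finitely many flows of Lipschitz vector fields, and it leaves open how the number of flows depends on the smoothness of the target. We determine this dependence in dimension $d\ge2$. If the vector fields have bounded Lipschitz constants, the optimal depth for accuracy $\varepsilon$ is of order $\sqrt{\log(1/\varepsilon)}$ for $C^1$ targets, and $\log\log(1/\varepsilon)$ for $C^{1,\alpha}$ targets with $0<\alpha<1/(d-1)$. Both rates are cases of one formula in the modulus of continuity of the Jacobian. The lower bounds hold for networks of any width. They show that in the plane the finite factorization fails in every class $C^{1,\alpha}$ with $\alpha<1$.

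## 1 Introduction

A NODE block [2] transports its input along a learned vector field for one unit of time. Teshima et al. [1] proved that stacks of autonomous blocks, followed by an affine map, are sup-universal for $C^2$-diffeomorphisms. For $d\ge2$, their proof writes the target exactly as a finite composition of flows. The depth can therefore stay fixed as the accuracy improves, provided each vector field is approximated well enough.

They close by asking how many layers a target of prescribed smoothness needs, for instance one with a given bi-Lipschitz constant. Later work extended universality to $C^1$ targets [3] and bounded the number of flows for $C^\infty$ targets [4]. It does not say whether depth remains a real cost when each block may use an arbitrarily large network.

We show that it does, and we compute the cost up to a constant factor. With $k$ blocks of Lipschitz constant $\Lambda$, the optimal error for $C^1$-diffeomorphisms is $\exp(-\Theta(k^2\Lambda))$. The exponent is quadratic in $k$ because depth can be used twice. A fraction of the blocks squeezes space by a factor $e^{\Theta(k\Lambda)}$, and each remaining block can then correct $\Theta(k\Lambda)$ dyadic scales at once. An entropy argument shows that nothing does better.

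## 2 Preliminaries and goal

We fix $d\ge2$ and put $Q=[0,1]^d$. Euclidean and operator norms are written $|\cdot|$. The supremum norm on $K$ is $\|\cdot\|_K$, and we omit $K$ when it is the whole domain.

### 2.1 NODEs with a Lipschitz bound

Let $\Phi_X^t$ be the flow of a Lipschitz vector field $X$ on $\mathbb R^d$.

**Definition 1 (Blocks and networks).** A *$\Lambda$-block* is a map $\Phi^1_X$ with $\operatorname{Lip}(X)\le\Lambda$. We put
$$\mathrm{INN}(k,\Lambda)=\{W\circ\psi_k\circ\dots\circ\psi_1:\ \psi_i\text{ are $\Lambda$-blocks},\ W\text{ is invertible and affine}\}.$$

Every model in [1] belongs to some $\mathrm{INN}(k,\Lambda)$. We use the following elementary properties freely.

**Fact 1.** If $\operatorname{Lip}(X)\le\Lambda$, then
$$\operatorname{Lip}(\Phi_X^t)\le e^{\Lambda|t|},\qquad |X(\Phi^t_X(x))|\le e^{\Lambda|t|}|X(x)|,\qquad |\Phi^1_X(x)-x|\le e^\Lambda|X(x)|/\Lambda .$$
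The set of $\Lambda$-blocks contains the identity. It is closed under inversion and under conjugation by similarities. An $m\Lambda$-block is a composition of $m$ $\Lambda$-blocks.

### 2.2 Goal: depth as a function of smoothness

**Definition 2 (Depth).** Let $\operatorname{depth}_\Lambda(f,K,\varepsilon)$ be the least $k\ge1$ such that $\|f-G\|_K<\varepsilon$ for some $G\in\mathrm{INN}(k,\Lambda)$.

**Definition 3 (Targets).** Let $0\le\alpha\le1$. An *$\alpha$-modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,1]$ such that $\omega(1)=1$ and $\omega(r)/r^\alpha$ is nonincreasing. Put
$$[g]_\omega=\sup_{x\ne y}\frac{|g(x)-g(y)|}{\omega(|x-y|)}.$$
The class $\mathcal D^{1,\omega}$ consists of the $C^1$-diffeomorphisms $f:U\to f(U)\subset\mathbb R^d$ such that $U\subset\mathbb R^d$ is open and $C^2$-diffeomorphic to $\mathbb R^d$, and $[Df]_\omega$ is finite on every compact subset of $U$.

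The choice $\omega\equiv1$ gives all $C^1$-diffeomorphisms on these domains, and $\omega(r)=\min(r^\alpha,1)$ gives $C^{1,\alpha}$. The $C^2$ members form the class $\mathcal D^2$ of [1].

**Our goal.** We seek matching upper and lower bounds for the depth on $\mathcal D^{1,\omega}$, uniformly in $\varepsilon\in(0,1)$ and $\Lambda\ge1$.

## 3 Main result

**Definition 4 (Critical depth).** Let $N=N_\omega(\varepsilon,\Lambda)$ be the positive solution of
$$N=\int_\varepsilon^1\frac{dr}{r\,\big(N\Lambda+\log(1/\omega(r))\big)}.$$
It exists and is unique because the right side is positive, continuous and decreasing in $N$.

**Theorem 1 (Optimal depth).** *Let $\omega$ be an $\alpha$-modulus.*

*(i) For every $f\in\mathcal D^{1,\omega}$ and every compact subset $K$ of its domain, there is $C$ such that*
$$\operatorname{depth}_\Lambda(f,K,\varepsilon)\le C\,\big(1+N_\omega(\varepsilon,\Lambda)\big)\qquad\text{for all }0<\varepsilon<1,\ \Lambda\ge1 .$$

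*(ii) Suppose $\alpha<1/(d-1)$, and let $0<\eta\le1/2$. There are $c>0$ and a diffeomorphism $f\in\mathcal D^{1,\omega}$ of $\mathbb R^d$, equal to the identity outside $Q$ and with $\|Df-I\|\le\eta$, such that*
$$\operatorname{depth}_\Lambda(f,Q,\varepsilon)\ge c\,\big(1+N_\omega(\varepsilon,\Lambda)\big)\qquad\text{for all }0<\varepsilon<1,\ \Lambda\ge1 .$$

For $\omega\equiv1$ we have $N=\sqrt{\log(1/\varepsilon)/\Lambda}$, which gives the error $\exp(-\Theta(k^2\Lambda))$ once $k$ exceeds a constant. For fixed $\Lambda$ and $\varepsilon\to0$, the orders are as follows.

| Smoothness of the target | Optimal depth |
|---|---|
| $C^1$ | $\sqrt{\log(1/\varepsilon)}$ |
| $\omega(r)=\exp(-\log^\theta(1/r))$ near $0$, with $0<\theta<1$ | $\log^{\min(1/2,\,1-\theta)}(1/\varepsilon)$ |
| $C^{1,\alpha}$, with $0<\alpha<1/(d-1)$ | $\log\log(1/\varepsilon)$ |
| $C^2$ (from [1]) | $1$ |

The first corollary imposes no bound on the Lipschitz constants. It limits two natural improvements of [1]: factoring rougher targets, and approximating on the whole space.

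**Corollary 1.** *Let $0<\eta\le1/2$ and $\mathrm{INN}=\bigcup_{k,\Lambda}\mathrm{INN}(k,\Lambda)$.*

*(a) For each $\alpha<1/(d-1)$, some compactly supported $C^{1,\alpha}$-diffeomorphism with $\|Df-I\|\le\eta$ agrees on $Q$ with no element of $\mathrm{INN}$.*

*(b) Some $C^\infty$-diffeomorphism of $\mathbb R^d$ with $\|Df-I\|\le\eta$ satisfies $\|f-G\|_{\mathbb R^d}=\infty$ for every $G\in\mathrm{INN}$.*

The second corollary gives the cost of replacing one time-dependent block by autonomous ones.

**Corollary 2.** *Let $f$ be the time-one map of $\dot z=v(z,t)$, where $v$ is continuous and $L$-Lipschitz in $z$, and let $K$ be compact. Then*
$$\operatorname{depth}_\Lambda(f,K,\varepsilon)=O\Big(1+\sqrt{\log(1/\varepsilon)/\Lambda}\Big).$$
*For every $L>0$, this order is necessary for some such $v$.*

**Proof outline.** For (i), we reduce to maps that change only $x_1$, and we factor these by mollifying at a sequence of scales. Each factor is a product of boundedly many blocks whose Lipschitz constants do not involve the derivative $\partial_1^2$ of the factor. Squeezing the $x_1$-axis moves all the roughness into that derivative. One squeeze serves all scales, so its cost is paid only once.

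For (ii), we examine a network on a small cube. A block that is fast compared with the size of the cube is regular along its own trajectories, so it carries essentially the information of a function of $d-1$ variables. A very slow block does almost nothing. To reproduce a generic $d$-dimensional pattern, the network needs a block of intermediate speed. That block is then fast on a smaller cube and on all its subcubes. Nesting $k+1$ patterns exhausts $k$ blocks.

The full proofs are in Appendices A–C.

## 4 Related work and Discussion

**Universality and the number of flows.** Ishikawa et al. [3, Theorem 5] prove universality for $C^1$ targets without a depth bound. Rouhvarzi and Kratsios [4] factor compactly supported $C^\infty$-diffeomorphisms in the identity component into a number of flows that depends only on $d$. Corollary 1(a) shows that no such factorization exists at low regularity, even if the number may depend on the target. The obstructions in [4, 5, 6] concern a single autonomous flow, whereas Theorem 1(ii) treats any number of them.

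**Other measures of depth.** Cheng et al. [7] study the minimal total flow time. This does not detect our obstruction, since our target is generated by a time-dependent field of Lipschitz constant at most $2\eta$. The works [8, 9] count switches of narrow networks. Our blocks have no width restriction, so parameter counting does not apply.

**Neural vector fields.** The lower bound covers every architecture. The upper bound is attained by ReLU networks. Piecewise linear interpolation on a fine Kuhn triangulation of a large cube, preceded by projection onto the cube, multiplies the Lipschitz constant of a field by at most $\sqrt d$. The interpolant is a ReLU network [10], and the flows converge by Grönwall's inequality, as in [1, Lemma 2]. Splitting each block into $\lceil\sqrt d\,\rceil$ blocks restores the bound $\Lambda$.

**Bi-Lipschitz targets.** Consider all smooth maps $\mathrm{Id}+u$ with $\|u\|\le1$ and $\|Du\|\le\eta\le1/2$. Propositions 1 and 2 below show that their worst-case depth on $Q$ is of order $1+\sqrt{\log(1/\varepsilon)/\Lambda}$, with constants depending only on $d$ and $\eta$. For general targets, we do not show that the constant in Theorem 1(i) is controlled by the bi-Lipschitz constant alone.

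**Origins of the techniques.** Comparing entropies to rule out superpositions goes back to Vitushkin [11] and Kolmogorov–Tikhomirov [12]. Lemma 1 adapts the classical infinite repetition trick, used by Mather [13] for homeomorphisms and by Fletcher and Markovic [14] for bi-Lipschitz maps. The reductions to near-identity and single-coordinate maps are standard; see [15, 16]. Squeezing before transporting appears, for Sobolev metrics, in Jerrard and Maor [17].

## 5 Conclusion

Below $C^2$, the depth of autonomous NODEs is governed by the modulus of continuity of the Jacobian through the critical depth $N_\omega$. Our bounds match for $C^1$ targets in every dimension $d\ge2$, and for all Hölder exponents $\alpha<1$ in the plane. For $d\ge3$ and $1/(d-1)\le\alpha<1$, we prove only the upper bound $O(\log\log(1/\varepsilon))$. We do not know whether bounded depth suffices in that range.

---

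# Appendices

| Notation | Meaning |
|---|---|
| $C$ | A constant that may change from line to line and never depends on $k,\Lambda,\varepsilon$ |
| $\langle w\rangle$ | The map $x\mapsto x+w(x)e_1$, for a scalar function $w$ |
| $g_*Z$ | The push-forward $(Dg\cdot Z)\circ g^{-1}$ of a vector field |
| $L_M$ | The squeeze $\operatorname{diag}(1/M,1,\dots,1)$ |
| $B_R$ | The closed ball of radius $R$ about $0$ |
| $\phi(t)$ | $\log(1/\omega(e^{-t}))$, for $t\ge0$ |

The function $\phi$ is nondecreasing and $1$-Lipschitz, and $\phi(0)=0$. Definition 4 reads
$$N=\int_0^{\log(1/\varepsilon)}\frac{dt}{N\Lambda+\phi(t)}.\tag{1}$$

## A Proof of Theorem 1(i)

### A.1 Lemmas and known facts

If $w$ is $C^2$ and $|\partial_1w|\le1/2$, then $\langle w\rangle$ is a diffeomorphism preserving $x_2,\dots,x_d$. It satisfies $\operatorname{Lip}(\langle w\rangle^{-1})\le1+2\|Dw\|$, and for any scalar function $h$,
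$$\langle h\rangle\circ\langle w\rangle^{-1}=\big\langle(h-w)\circ\langle w\rangle^{-1}\big\rangle .\tag{2}$$
If $\|Dw\|\le1/2$ and $h$ is $C^2$, the chain rule gives
$$\|D(h\circ\langle w\rangle^{-1})\|\le2\|Dh\|,\qquad \|D^2(h\circ\langle w\rangle^{-1})\|\le4\|D^2h\|+8\|Dh\|\,\|D^2w\|.\tag{3}$$

The point of the next lemma is that it assumes no bound on $\partial_1^2w$. Put
$$\Omega=\{x:\ x_1\in[-0.4,0.4]+\mathbb Z,\ \ x_2\in[0.1,0.9]+\mathbb Z\}.$$

**Lemma 1 (Two blocks).** *Let $w$ be $C^2$ and vanish outside a translate of $\Omega$. Suppose $|\partial_1w|\le1/2$, $\|Dw\|\le A$ and $\|D\partial_2w\|\le A$. Then $\langle w\rangle$ is a composition of two $C(A)$-blocks.*

*Proof.* We may assume that the translate is $\Omega$ itself. Write $g=\langle w\rangle$, so that $g(\Omega)=\Omega$.

Fix a smooth $\theta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0.05]$ and to $0$ on $[0.1,\infty)$. Fix a smooth field $Z=Z_1e_1+Z_2e_2$ that depends only on $(x_1,x_2)$, is $\mathbb Z^2$-periodic, and satisfies
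$$Z=-3\big(\theta(x_2)x_1e_1+x_2e_2\big)\quad\text{on }\Pi=\{|x_1|\le0.4,\ 0\le x_2\le0.9\}.$$
Put $\psi=\Phi^1_Z$. The set $\Pi$ is forward invariant, and on it $\psi$ multiplies $x_2$ by $e^{-3}$. Since $0.9e^{-3}<0.05$, we have for $n\ge1$
$$\psi^n=J^{n-1}\circ\psi\ \text{ on }\Omega\cap\Pi,\qquad J=\operatorname{diag}(e^{-3},e^{-3},1,\dots,1).$$
Hence the closed sets $\Omega_n=\psi^n(\Omega)$, $n\ge0$, are pairwise disjoint. They form a locally finite family in the complement of $\Sigma=\mathbb Z^2\times\mathbb R^{d-2}$. The field $Z$ vanishes on $\Sigma$.

On $\Omega$, the field $Z$ is parallel to $e_2$ and depends only on $x_2$. Therefore
$$V:=g_*Z-Z=Z_2\cdot(\partial_2w\circ g^{-1})\,e_1\quad\text{on }\mathbb R^d,$$
and $\|V\|+\operatorname{Lip}(V)\le C(A)$.

The field $V_n=(\psi^n)_*V$ vanishes outside $\Omega_n$. It is the sum of its pieces in the $\mathbb Z^2$-translates of $\Pi$, each extended by zero. The pieces of $V_0$ and $V_1$ are $C(A)$-Lipschitz, because $\psi^{\pm1}$ have bounded first and second derivatives. For $n\ge1$, the piece $V_n^\Pi$ in $\Pi$ is
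$$V_n^\Pi=e^{-3(n-1)}\,V_1^\Pi\circ J^{-(n-1)},$$
since $V_1$ takes values in $\operatorname{span}(e_1,e_2)$. So $\operatorname{Lip}(V^\Pi_n)\le\operatorname{Lip}(V^\Pi_1)$, and the same holds in every translate of $\Pi$. A sum of $C$-Lipschitz maps with disjoint supports is $2C$-Lipschitz. Thus
$$Y=Z+\sum_{n\ge0}V_n$$
is $C(A)$-Lipschitz.

Let $H$ equal $\psi^ng\psi^{-n}$ on $\Omega_n$ for each $n\ge0$, and the identity elsewhere. It is a $C^2$-diffeomorphism of $\mathbb R^d\setminus\Sigma$ satisfying $H_*Z=Y$ and $H=g\circ\psi H\psi^{-1}$. Consequently
$$\Phi^1_Y=H\psi H^{-1}=g\psi\quad\text{off }\Sigma .$$
Both $\Phi_Y^1$ and $g\psi$ fix $\Sigma$ pointwise. Hence $g=\Phi^1_Y\circ\Phi^1_{-Z}$. ∎

**Lemma 2 (Many scales at once).** *There are $\eta_0>0$ and $C_0\in\mathbb N$ with the following property. Let $M\ge1$ and $\rho>0$, and let $w$ be $C^2$ with*
$$\|w\|\le\eta_0M\rho,\qquad\|Dw\|\le\eta_0,\qquad\|D^2w\|\le1/\rho .$$
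*Then $L_M\langle w\rangle L_M^{-1}$ is a composition of $C_0$ $1$-blocks.*

*Proof.* After conjugating by a dilation, we may assume $\rho=1$. The constants $C$ below do not depend on $M$ or $\eta_0$. We take $\eta_0\le0.1$ so small that each occurrence of $C\eta_0$ is at most $1/2$.

Fix a smooth $1$-periodic $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-0.2,0.2]$ and $0$ on $[0.3,0.7]$. Put
$$a=\chi(x_1/M)\,w,\qquad b=(w-a)\circ\langle a\rangle^{-1}.$$
Then $\langle w\rangle=\langle b\rangle\circ\langle a\rangle$ by (2).

For $h\in\{a,b\}$ put $\bar h=-h\circ\langle h\rangle^{-1}$. Since $\langle\bar h\rangle=\langle h\rangle^{-1}$, the functions $h$ and $\bar h$ have the same zeros. By the product rule and (3), every $h\in\{a,b,\bar a,\bar b\}$ satisfies
$$\|h\|\le\eta_0M,\qquad\|Dh\|\le C\eta_0,\qquad\|D^2h\|\le C.$$
Moreover, $a$ and $\bar a$ vanish unless $x_1/M\in[-0.3,0.3]+\mathbb Z$. Since $\|a\|\le0.1M$, the functions $b$ and $\bar b$ vanish unless $x_1/M\in[0.1,0.9]+\mathbb Z$.

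All these maps preserve $x_2$, so (2) gives, for $h\in\{a,b\}$,
$$\langle h\rangle=\big\langle(1-\chi(x_2))\,\bar h\big\rangle^{-1}\circ\big\langle\chi(x_2)\,h\big\rangle .$$
Thus $\langle w\rangle$ is a composition of four maps $\langle\zeta(x_2)h\rangle^{\pm1}$, where $\zeta\in\{\chi,1-\chi\}$ and $h\in\{a,b,\bar a,\bar b\}$.

Conjugation by $L_M$ turns $\langle\zeta(x_2)h\rangle$ into $\langle\tilde w\rangle$, where
$$\tilde w(x)=M^{-1}\zeta(x_2)\,h(Mx_1,x_2,\dots,x_d).$$
This function vanishes outside a translate of $\Omega$, and
$$|\partial_1\tilde w|\le\|Dh\|\le\tfrac12,\qquad|\partial_1\partial_2\tilde w|\le\|\zeta'\|\,\|Dh\|+\|D^2h\|\le C.$$
Its first and second derivatives in the variables $x_2,\dots,x_d$ are bounded by $CM^{-1}(\|h\|+\|Dh\|+\|D^2h\|)\le C$. Lemma 1 therefore gives eight $C$-blocks in total, which we split into $1$-blocks. ∎

**Lemma 3 (Reduction to near-identity maps).** *Let $f\in\mathcal D^{1,\omega}$, and let $K$ be a compact subset of its domain $U$. On $K$ we can write*
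$$f=W\circ(\mathrm{Id}+u_m)\circ\dots\circ(\mathrm{Id}+u_1),$$
*where $W$ is invertible and affine, and each $u_l$ is a compactly supported $C^1$ map with $\|Du_l\|\le1/2$ and $[Du_l]_\omega<\infty$.*

*Proof.* We have $\omega(r)\ge\min(r,1)$, and $\omega(sr)\le s\,\omega(r)$ for $s\ge1$. Hence the locally $C^{1,\omega}$ maps include the $C^2$ maps and are closed under products, composition, and inversion of diffeomorphisms.

Taking $W$ to be a reflection if necessary, we may assume that $f$ preserves orientation. Let $\tau:\mathbb R^d\to U$ be an orientation-preserving $C^2$-diffeomorphism. For $g\in\{\tau,f\circ\tau\}$, the embeddings
$$g_t(x)=t\,g(0)+\frac{g(tx)-g(0)}t,\qquad0<t\le1,$$
join $g$ to the linear map $Dg(0)$. Join the two linear maps in $\mathrm{GL}^+_d(\mathbb R)$, and precompose the resulting path with $\tau^{-1}$. This gives maps $f_t\in\mathcal D^{1,\omega}$ on $U$ with $f_0=\mathrm{Id}$ and $f_1=f$, such that $f_t(x)$ and $Df_t(x)$ are jointly continuous in $(t,x)$.

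Choose $\zeta\in C_c^\infty(U)$ equal to $1$ on $K$, and put
$$u_l=\big(\zeta\cdot(f_{l/m}-f_{(l-1)/m})\big)\circ f_{(l-1)/m}^{-1},$$
extended by zero. Then $(\mathrm{Id}+u_l)\circ f_{(l-1)/m}=f_{l/m}$ on $K$. On $[0,1]\times\operatorname{supp}\zeta$, the maps $f_t$ and $Df_t$ are uniformly continuous and $(Df_t)^{-1}$ is bounded. So $\|Du_l\|\le1/2$ for all $l$ when $m$ is large. ∎

We also use the following telescoping estimate.

**Fact 2.** If $f_1,\dots,f_m$ are Lipschitz self-maps of $\mathbb R^d$ and $\|f_l-G_l\|\le\varepsilon$ for each $l$, then
$$\|f_m\circ\dots\circ f_1-G_m\circ\dots\circ G_1\|\le\varepsilon\sum_{l=1}^m\prod_{i>l}\operatorname{Lip}(f_i).$$

### A.2 Proof of the upper bound

**Proposition 1.** *Let $u:\mathbb R^d\to\mathbb R^d$ satisfy $\|u\|\le A$ and $\operatorname{Lip}(u)\le1/2$. If $\omega\not\equiv1$, assume also that $u$ is $C^1$ with $[Du]_\omega\le A$. Then there is a composition $G$ of at most $C(1+N_\omega(\varepsilon,\Lambda))$ $\Lambda$-blocks with $\|\mathrm{Id}+u-G\|\le C\varepsilon$. Here $C$ depends only on $d$ and $A$.*

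*Proof.* **Step 1: one coordinate.** Pass from $\mathrm{Id}$ to $\mathrm{Id}+u$ in $md$ steps, each of which adds $u^{(i)}e_i/m$ for one component $u^{(i)}$ of $u$. Every intermediate map $f_l$ has $\operatorname{Lip}(f_l-\mathrm{Id})\le1/2$, so it has a $2$-Lipschitz inverse. Moreover,
$$f_{l+1}\circ f_l^{-1}=\mathrm{Id}+ve_i,\qquad v=\tfrac1m\,u^{(i)}\circ f_l^{-1}.$$
Let $\eta_1=\eta_1(d)>0$ be small. For a suitable $m=m(d,A)$, the quantities $\|v\|$, $\operatorname{Lip}(v)$ and, if $\omega\not\equiv1$, $[Dv]_\omega$ are at most $\eta_1$. By Fact 2 and a permutation of coordinates, it suffices to approximate $\langle v\rangle$.

**Step 2: scales.** Write $N=N_\omega(\varepsilon,\Lambda)$ and put
$$q=\lceil N\rceil,\qquad M=e^{q\Lambda},\qquad r_0=1,\qquad r_{j+1}=r_j\,\omega(r_j)/M.$$
Let $v_0=0$. For $j\ge1$, let $v_j$ be the convolution of $v$ with a fixed even mollifier scaled to radius $r_j$. For all $j\ge0$,
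$$\|v-v_j\|\le\eta_1r_j\,\omega(r_j),\qquad\|Dv_j\|\le\eta_1,\qquad\|D^2v_j\|\le C\eta_1/r_j .$$
By (2), $\langle v_{j+1}\rangle=\langle w_j\rangle\circ\langle v_j\rangle$, where $w_j=(v_{j+1}-v_j)\circ\langle v_j\rangle^{-1}$. By these bounds and (3),
$$\|w_j\|\le2\eta_1Mr_{j+1},\qquad\|Dw_j\|\le4\eta_1,\qquad\|D^2w_j\|\le C\eta_1/r_{j+1}.$$
If $\eta_1$ is small enough, Lemma 2 applies to $w_j$ with $\rho=r_{j+1}$. Now
$$\langle v_{2q}\rangle=L_M^{-1}\circ\big(L_M\langle w_{2q-1}\rangle L_M^{-1}\big)\circ\dots\circ\big(L_M\langle w_0\rangle L_M^{-1}\big)\circ L_M .$$
The map $L_M^{\pm1}$ is the $q$-th iterate of the block generated by $\mp\Lambda x_1e_1$. Since $\Lambda\ge1$, it follows that $\langle v_{2q}\rangle$ is a composition of $2q(1+C_0)$ $\Lambda$-blocks.

**Step 3: the error.** Put $t_j=\log(1/r_j)$, so that $t_{j+1}-t_j=q\Lambda+\phi(t_j)$. Since $\phi$ is $1$-Lipschitz, $N\Lambda+\phi(t)\le2(t_{j+1}-t_j)$ on $[t_j,t_{j+1}]$. Hence
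$$\int_0^{t_{2q}}\frac{dt}{N\Lambda+\phi(t)}\ge q\ge N.$$
By (1), $r_{2q}\le\varepsilon$. Therefore $\|v-v_{2q}\|\le\varepsilon$. ∎

*Proof of Theorem 1(i).* Lemma 3, Proposition 1 and Fact 2 give error at most $C\varepsilon$ on $K$ with $C(1+N_\omega(\varepsilon,\Lambda))$ blocks. To remove the factor $C$ from the error, note that (1) gives
$$\int_0^{\log(1/\varepsilon)+1}\frac{dt}{(N+1)\Lambda+\phi(t)}\le N+1 .$$
Thus $N_\omega(\varepsilon/e,\Lambda)\le N_\omega(\varepsilon,\Lambda)+1$, and dividing $\varepsilon$ by a constant changes $N$ by at most a constant. ∎

*Remark.* If $f$ is $C^2$, the functions $v$ in Step 1 can be made $C^2$-small, and Lemma 2 applies to them directly with $M=\rho=1$. This recovers the exact factorization of [1] without the simplicity theorem for diffeomorphism groups.

## B Proof of Theorem 1(ii)

Since $\alpha<1/(d-1)$, we can fix $\kappa$ with
$$d-1<\kappa<\frac d{1+\alpha}.$$
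Constants in this appendix depend only on $d,\alpha,\kappa,\eta$.

### B.1 Lemmas and known facts

For a family $\mathcal F$ of maps, let $\operatorname{Ent}(\mathcal F,\delta)$ be the logarithm of the least number of sets of sup-norm diameter at most $\delta$ that cover $\mathcal F$.

**Fact 3 (Kolmogorov–Tikhomirov [12]).** Let $\mathcal F$ consist of the maps $g:[-1,1]^m\to\mathbb R^n$ with $\|g\|\le A$ and $\operatorname{Lip}(g)\le A$. Then $\operatorname{Ent}(\mathcal F,\delta)\le C_{m,n}(A/\delta)^m$ for all $\delta>0$.

**Lemma 4 (One extra derivative).** *Let $\mathcal M$ consist of the maps $H:[-1,1]\times[-1,1]^{d-1}\to\mathbb R^{2d}$, in variables $(t,y)$, such that $H(0)=0$ and both $H$ and $\partial_tH$ are $1$-Lipschitz. Then $\operatorname{Ent}(\mathcal M,\delta)\le C\delta^{-\kappa}$ for $0<\delta\le1$.*

*Proof.* Let $H_l$ be the piecewise linear interpolant of $H$ in $t$ with nodes in $2^{-l}\mathbb Z$. For $m=\lceil\log_2(1/\delta)\rceil$ we have $\|H-H_m\|\le4^{-m}/8\le\delta/4$.

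The map $H_0$ is determined by the three functions $H(t,\cdot)$ with $t\in\{-1,0,1\}$. For $l\ge1$ and $h=2^{-l}$, the difference $H_l-H_{l-1}$ is a sum of $2^l$ nonoverlapping hat functions of $t$. Their coefficients are
$$c_t(y)=\frac12\int_{t-h}^t\big(\partial_tH(s,y)-\partial_tH(s+h,y)\big)\,ds,$$
where $t$ runs over the odd multiples of $h$ in $[-1,1]$. Each coefficient satisfies $\|c_t\|\le h$ and $\operatorname{Lip}(c_t)\le h$.

Specifying all these functions of $y$, for $l\le m$, up to $\delta/(2m+2)$ determines $H$ up to $\delta$. By Fact 3 and $d\ge2$,
$$\operatorname{Ent}(\mathcal M,\delta)\le C\sum_{l=0}^m2^l\Big(\frac{2^{-l}(m+1)}\delta\Big)^{d-1}\le C(m+1)^d\,\delta^{-(d-1)}\le C\delta^{-\kappa}.\qquad∎$$

For $\Lambda,R\ge1$, let $\mathcal P(\Lambda,R)$ be the family of *recentred fast blocks*
$$P(\xi)=\Phi^1_X(p+\xi)-\Phi^1_X(p),\qquad\text{where }\operatorname{Lip}(X)\le\Lambda\text{ and }|X(p)|\ge8\Lambda R .$$
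Each such $P$ fixes $0$ and is $e^\Lambda$-Lipschitz on $\mathbb R^d$. A large constant field shows that $\mathrm{Id}\in\mathcal P(\Lambda,R)$.

**Lemma 5 (Entropy of fast blocks).** *In the sup norm on $B_R$, we have $\operatorname{Ent}(\mathcal P(\Lambda,R),\delta)\le C(e^{2\Lambda}R/\delta)^\kappa$ for $0<\delta\le R$.*

*Proof.* After a dilation and a translation, we may take $R=1$ and $p=0$. The field $\hat X=X/|X(0)|$ is $\frac18$-Lipschitz, and $\nu=\hat X(0)$ is a unit vector. Choose a linear isometry $O:\mathbb R^{d-1}\to\nu^\perp$, and define on $[-1,1]^d$
$$H(t,y)=\Phi^{2t}_{\hat X}(4Oy),\qquad H'=P\circ H .$$
Both maps vanish at $0$ and are $Ce^\Lambda$-Lipschitz. The flows of $X$ and $\hat X$ commute, so
$$\partial_tH=2\hat X(H),\qquad\partial_tH'=2\hat X\big(H'+\Phi^1_X(0)\big).$$
Hence $(H,H')/(Ce^\Lambda)\in\mathcal M$.

We claim that the image of $H$ contains $B_1$. On $B_4$ we have $|\hat X-\nu|\le1/2$. A trajectory of $\hat X$ starting in $B_1$ therefore stays in $B_4$ for all times in $[-2,2]$, and its $\nu$-coordinate increases at rate at least $1/2$. So it meets $\nu^\perp\cap B_4$ at one of these times, which proves the claim.

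Suppose that the pairs $(H_1,H_1')$ and $(H_2,H_2')$ attached to $P_1$ and $P_2$ are within $\delta'$ of each other. Write $\xi\in B_1$ as $H_1(z)$. Then
$$|P_1(\xi)-P_2(\xi)|\le|H'_1(z)-H'_2(z)|+|P_2(H_2(z))-P_2(H_1(z))|\le2e^\Lambda\delta' .$$
The bound now follows from Lemma 4. ∎

From now on, fix integers $k,\Lambda\ge1$ and put
$$E=e^{k\Lambda},\qquad R=\sqrt d\,E .$$
We have $E\ge e$ and $E\ge k+1$. So constants, $k$ and $e^\Lambda$ can all be absorbed into powers of $E$.

Let $\mathcal T$ be the family of maps $A\circ P_k\circ\dots\circ P_1$ on $B_{\sqrt d}$, where $P_i\in\mathcal P(\Lambda,R)$ and $A$ is linear with $|A|\le4R$. Each partial composition $P_i\circ\dots\circ P_1$ sends $B_{\sqrt d}$ into $B_R$. If every $P_i$ changes by at most $\delta'$ on $B_R$, and $A$ changes by at most $\delta'$ in norm, then the composition changes by at most $(4RkE+R)\delta'$. Lemma 5 therefore gives a constant $a\ge1$ such that
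$$\operatorname{Ent}(\mathcal T,\delta)\le E^a\delta^{-\kappa}\qquad(0<\delta\le1).\tag{4}$$

Consider $G=W\circ\Phi^1_{X_k}\circ\dots\circ\Phi^1_{X_1}\in\mathrm{INN}(k,\Lambda)$. Let $F_i$ be the composition of its first $i$ blocks, with $F_0=\mathrm{Id}$. The *speed* $s_i=|X_i\circ F_{i-1}|$ is $\Lambda E$-Lipschitz. For a cube $S$ of side $r$, define the set of blocks that are fast on $S$ by
$$\mathcal I(S)=\{i:\ s_i\ge8\Lambda Rr\ \text{ everywhere on }S\}\subset\{1,\dots,k\}.$$
If $S'\subset S$, then $\mathcal I(S')\supset\mathcal I(S)$.

**Lemma 6 (No new fast block).** *After enlarging the constant $a$, the following holds. Let $S$ be a cube of side $r$, let $\Gamma\subset S$, and let $z_0\in\Gamma$. Suppose that each $z\in\Gamma$ lies in a cube $S_z\subset S$ of side $r'$ with $\mathcal I(S_z)=\mathcal I(S)$. Suppose also that the linear part $A$ of $W$ satisfies $|A|\le4R$. Then some $T\in\mathcal T$ satisfies*
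$$\Big|\frac{G(z)-G(z_0)}r-T\Big(\frac{z-z_0}r\Big)\Big|\le E^a\,\frac{r'}r\qquad\text{for all }z\in\Gamma .$$

*Proof.* Put $\xi_i(z)=(F_i(z)-F_i(z_0))/r$.

If $i\in\mathcal I(S)$, then $\xi_i=P_i\circ\xi_{i-1}$. Here $P_i\in\mathcal P(\Lambda,R)$ is defined by the field $X_i(r\,\cdot)/r$ and the point $p=F_{i-1}(z_0)/r$.

If $i\notin\mathcal I(S)$, take $P_i=\mathrm{Id}$. For every $z\in\Gamma$ we have $i\notin\mathcal I(S_z)$, so
$$s_i(z)\le8\Lambda Rr'+\Lambda E\sqrt d\,r'=9\Lambda Rr'.$$
Fact 1 gives $|F_i(z)-F_{i-1}(z)|\le9ERr'$. Hence $|\xi_i-\xi_{i-1}|\le18ERr'/r$ on $\Gamma$.

With $T=A\circ P_k\circ\dots\circ P_1$, the accumulated error is at most $4R\cdot kE\cdot18ER\,r'/r\le E^a r'/r$. ∎

### B.2 Proof of the lower bound

**Proposition 2.** *Let $S^0$ be an axis-parallel cube of side $1/E$. There is a smooth map $u$, supported in the interior of $S^0$ and satisfying $\|Du\|+[Du]_\omega\le\eta/E$, with the following property. If $G\in\mathrm{INN}(k,\Lambda)$ and $\|\mathrm{Id}+u-G\|_{S^0}<\varepsilon<1$, then*
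$$\int_0^{\log(1/\varepsilon)}\frac{dt}{k\Lambda+\phi(t)}\le Ck .$$

*Proof.* **Step 1: scales.** Let $\beta=c_0\eta E^{-2}$, where $c_0=c_0(d)\in(0,1]$ is chosen in Step 3. Put $r_0=1/E$. Given $r_j$, let $n_j$ be the least integer $n\ge2$ such that
$$(n^d-1)\log2>E^a\Big(\frac{4n^{1+\alpha}}{\beta\,\omega(r_j)}\Big)^\kappa .\tag{5}$$
Since $(1+\alpha)\kappa<d$, this integer exists and $n_j\le(E/\omega(r_j))^C$. Put
$$\delta_j=\beta\,\omega(r_j)\,n_j^{-1-\alpha},\qquad h_j=\frac{r_j}{n_j},\qquad r_{j+1}=\frac{r_j\delta_j}{16E^a}.$$
Then $r_{j+1}\le h_j/16$. The numbers $t_j=\log(1/r_j)$ satisfy
$$t_0=k\Lambda,\qquad0<t_{j+1}-t_j\le C\big(k\Lambda+\phi(t_j)\big).\tag{6}$$

**Step 2: patterns.** Divide $Q$ into $n_j^d$ equal cubes. Let $\Gamma_j$ be the set of their centres, and fix $\gamma_j\in\Gamma_j$. To each $\sigma:\Gamma_j\to\{0,1\}$ with $\sigma(\gamma_j)=0$, attach the pattern
$$p_\sigma(\gamma)=\gamma-\gamma_j+\delta_j\,\sigma(\gamma)\,e_1,\qquad\gamma\in\Gamma_j .$$
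These $2^{n_j^d-1}$ patterns are at mutual sup-distance $\delta_j$.

By (4) and (5), fewer than $2^{n_j^d-1}$ sets of diameter at most $\delta_j/4$ cover $\mathcal T$. Evaluate their members at the points $\gamma-\gamma_j$. Two patterns cannot both lie within $\delta_j/4$ of members of one set. So there is $\sigma_j$ such that
$$\max_{\gamma\in\Gamma_j}\big|p_{\sigma_j}(\gamma)-T(\gamma-\gamma_j)\big|>\delta_j/4\qquad\text{for every }T\in\mathcal T.\tag{7}$$

**Step 3: the target.** The only cube of generation $0$ is $S^0$. A cube $S=x_S+[0,r_j]^d$ of generation $j$ has the *nodes* $z_{S,\gamma}=x_S+r_j\gamma$, for $\gamma\in\Gamma_j$. Its *children* are the disjoint cubes $z_{S,\gamma}+[0,r_{j+1}]^d\subset S$, and they belong to generation $j+1$.

Fix $\vartheta\in C_c^\infty((-\frac12,\frac12)^d)$ equal to $1$ on $[-\frac14,\frac14]^d$. Define $u=\sum_{j=0}^ku_j$, where
$$u_j(x)=r_j\delta_j\sum_{S\text{ of generation }j}\ \sum_{\gamma\in\Gamma_j}\sigma_j(\gamma)\,\vartheta\Big(\frac{x-z_{S,\gamma}}{h_j}\Big)\,e_1 .$$
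The bumps in $u_j$ have disjoint supports. Because $\omega$ is an $\alpha$-modulus,
$$r_j\delta_j/h_j=\beta\,\omega(r_j)\,n_j^{-\alpha}\le\beta\,\omega(h_j).$$
Hence $\|Du_j\|\le C_d\beta$, and
$$|Du_j(x)-Du_j(y)|\le C_d\beta\,\omega(h_j)\min\big(1,|x-y|/h_j\big)\le C_d\beta\,\omega(|x-y|).$$
Since $k+1\le E$, a small $c_0$ gives $\|Du\|+[Du]_\omega\le\eta/E$.

Put $f=\mathrm{Id}+u$, and let $S$ have generation $j\le k$. For $l<j$, the map $u_l$ is constant on $S$. For $l>j$, the map $u_l$ is supported in the interiors of the cubes of generation $j+1$, so it vanishes at the nodes of $S$. Therefore
$$f(z_{S,\gamma})-f(z_{S,\gamma_j})=r_j\,p_{\sigma_j}(\gamma)\qquad(\gamma\in\Gamma_j).\tag{8}$$

**Step 4: exhausting the blocks.** We claim that $\|f-G\|_{S^0}\ge r_{k+1}$ for every $G\in\mathrm{INN}(k,\Lambda)$. Suppose that this fails for some $G$.

Then $G(S^0)$ has diameter at most $(\frac32\sqrt d+2)r_0\le4\sqrt d\,r_0$. Since $F_k^{-1}$ is $E$-Lipschitz, $F_k(S^0)$ contains a ball of diameter $r_0/E$. So the linear part of $W$ has norm at most $4R$.

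Some cube $S$ of generation $j\le k$ satisfies $\mathcal I(S')=\mathcal I(S)$ for all its children $S'$. Otherwise, choosing children successively would give $k+1$ consecutive strict inclusions between subsets of $\{1,\dots,k\}$, which is impossible.

Apply Lemma 6 to this cube and its nodes, with $z_0=z_{S,\gamma_j}$ and $r'=r_{j+1}$. Together with (7) and (8), it gives
$$\frac{\delta_j}4<E^a\,\frac{r_{j+1}}{r_j}+\frac{2r_{k+1}}{r_j}\le\frac{3\delta_j}{16}.$$
This contradiction proves the claim.

Thus $\|f-G\|_{S^0}<\varepsilon$ forces $\log(1/\varepsilon)<t_{k+1}$. By (6) and the monotonicity of $\phi$,
$$\int_0^{t_{k+1}}\frac{dt}{k\Lambda+\phi(t)}\le1+C(k+1).\qquad∎$$

*Proof of Theorem 1(ii).* For integers $k,\Lambda\ge1$, the cubes
$$S_{k,\Lambda}=2^{-k}e_1+2^{-\Lambda}e_2+[0,e^{-k\Lambda}]^d$$
are disjoint and lie in $Q$. Let $u_{k,\Lambda}$ be given by Proposition 2 on $S_{k,\Lambda}$, and put
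$$f=\mathrm{Id}+\sum_{k,\Lambda\ge1}u_{k,\Lambda}.$$
We have $\sum_{k,\Lambda}e^{-k\Lambda}=\sum_k(e^k-1)^{-1}<1$. So the series converges in $C^1$, and $\|Df-I\|+[Df]_\omega\le\eta$. In particular, $f$ is a diffeomorphism of $\mathbb R^d$ in $\mathcal D^{1,\omega}$, equal to the identity outside $Q$.

Now let $\Lambda\ge1$ be real, and put $k=\operatorname{depth}_\Lambda(f,Q,\varepsilon)$. Apply Proposition 2 on $S_{k,\lceil\Lambda\rceil}$. Since $\lceil\Lambda\rceil\le2\Lambda$, we obtain
$$\int_0^{\log(1/\varepsilon)}\frac{dt}{k\Lambda+\phi(t)}\le2Ck .$$
Either $N\le k$, or by (1) $N$ is at most this integral. In both cases $1+N\le C'k$ for a constant $C'$. ∎

## C Proofs of the corollaries

*Proof of Corollary 1.* Since $\phi(t)\le t$, equation (1) gives
$$N\ge\log\Big(1+\frac{\log(1/\varepsilon)}{N\Lambda}\Big).$$
Hence $N\to\infty$ as $\varepsilon\to0$ with $\Lambda$ fixed. The target $f=\mathrm{Id}+u$ of Theorem 1(ii) therefore satisfies
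$$\varepsilon_m:=\inf_{G\in\mathrm{INN}(m,m)}\|f-G\|_Q>0\qquad\text{for every }m\in\mathbb N.$$
Each element of $\mathrm{INN}$ lies in $\mathrm{INN}(m,m)$ for all large $m$. Taking $\omega(r)=\min(r^\alpha,1)$ proves (a).

For (b), mollify $u$ to obtain a smooth $u_m$, supported in $[-1,2]^d$, with $\|Du_m\|\le\eta$ and $\|u-u_m\|\le\varepsilon_m/2$. Put $\ell_m=2m/\varepsilon_m$. Choose points $p_m$ so that the cubes $p_m+\ell_m[-1,2]^d$ are disjoint and form a locally finite family. Then
$$\tilde f(x)=x+\sum_m\ell_m\,u_m\big((x-p_m)/\ell_m\big)$$
is a smooth diffeomorphism with $\|D\tilde f-I\|\le\eta$. The class $\mathrm{INN}(m,m)$ is invariant under conjugation by similarities. So every $G\in\mathrm{INN}$ satisfies $\|\tilde f-G\|\ge\ell_m\varepsilon_m/2=m$ for all large $m$. ∎

*Proof of Corollary 2.* Divide $[0,1]$ into intervals of length at most $L^{-1}\log(3/2)$. By Grönwall's inequality, the solution map over each interval has the form $\mathrm{Id}+u$ with $\operatorname{Lip}(u)\le1/2$. Precompose $u$ with the nearest-point projection onto a ball containing all trajectories that start in $K$. This makes $u$ bounded, keeps $\operatorname{Lip}(u)\le1/2$, and leaves the composition unchanged on $K$. Proposition 1 with $\omega\equiv1$ now gives the upper bound, exactly as in the proof of Theorem 1(i).

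For the lower bound, take $f=\mathrm{Id}+u$ from Theorem 1(ii) with $\omega\equiv1$ and $\eta=\min(L,1)/2$. It is the time-one map of $v(\cdot,t)=u\circ(\mathrm{Id}+tu)^{-1}$. This field is continuous, and it is $2\eta$-Lipschitz in the space variable. ∎
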